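# The Limits of Scalar State in Zeroth-Order Post-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

In-place zeroth-order (ZO) optimizers store one parameter vector and regenerate their perturbations from seeds. Sample-adaptive methods add a few scalars per training example. We determine the best worst-case rate that such scalar state can achieve. We allow exact loss values, arbitrary example selection, unlimited scalar memory, and a number of retained Gaussian directions proportional to the dimension $d$. For $N$ smooth nonconvex losses with gradient variance $\sigma^2$, the optimal query complexity is $\Theta(dL\Delta\epsilon^{-2}\min\{N,1+\sigma^2/\epsilon^2\})$. For strongly convex losses it is $\Theta(dN\kappa\log(\Delta/\epsilon))$. Minibatch MeZO attains both rates, so neither variance-reduced nor accelerated rates are available in this class. One additional vector suffices to lower the nonconvex rate from $d\epsilon^{-4}$ to $d\epsilon^{-3}$.

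## 1 Introduction

Memory is the main reason to fine-tune a language model with forward passes. MeZO perturbs the weights in place and recovers each perturbation from its seed, so training needs little more memory than inference (Malladi et al., 2023). The price is slow convergence. Its standard guarantee for reaching gradient norm $\epsilon$ is $O(d\epsilon^{-4})$ queries (Ghadimi and Lan, 2013).

Variance reduction improves this to $O(d\epsilon^{-3})$ when every example has a smooth loss (Fang et al., 2018), but it stores additional parameter-sized vectors. Wan et al. (2026) take another route. Their optimizer, SAZO, keeps one importance score per example and asymptotically matches the leading convergence term of the minimum-variance sampler. It extracts only a norm estimate from each query, and the same queries also carry correlations between examples and curvature. This raises two questions:

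> **A.** *Can a better use of scalar information beat the rate of the minimum-variance sampler?*
>
> **B.** *Can an in-place method attain variance-reduced or accelerated rates?*

We answer both for in-place methods with Gaussian perturbations. In the worst case, nothing beats the better of importance sampling and full-batch updates. The proof faces two obstacles.

**First, the lower bound is false for general algorithms.** It must separate one stored vector from two. We construct a sequence of estimation problems that share the same sampling noise. A control variate would cancel this noise throughout, but an in-place method has to average it away in every problem.

**Second, exact values can cancel noise.** A method may revisit an example, combine many directions in one query, probe far from its iterate, or store information in the iterate itself. We prove a measurement bound that covers all of these strategies.

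Our main contributions are:

- We establish the tight nonconvex complexity of scalar-state methods, and extend the lower bound to nonuniform importance (Theorem 1).
- We establish their tight strongly convex complexity, using quadratics with a common Hessian (Theorem 2).
- We show that the nonconvex bound fails once a single extra vector is allowed (Proposition 1).

## 2 Related work

**Variance reduction in ZO optimization.** The faster nonconvex rates are due to Fang et al. (2018) and Ji et al. (2019). MeZO-SVRG stores $3d$ values, or $2d$ with recomputation (Gautam et al., 2024). ZIVR stores one snapshot per block of examples in its memory-efficient form (Zhang and Tang, 2026). SAZO and the scalar step-size adaptation of Dbouk et al. (2026) avoid such buffers.

**Query lower bounds.** Arjevani et al. (2023) prove the first-order $\epsilon^{-4}$ bound without sample smoothness and the $\epsilon^{-3}$ bound with it. Peng et al. (2026) settle the first-order complexity of individually smooth finite sums. The closest ZO results are the $\Omega(d\epsilon^{-4})$ bound of Xia and Yuan (2026) and the bounded-domain bounds of Zhang et al. (2026). These allow unlimited memory but do not require uniformly smooth examples. No $d\epsilon^{-4}$ bound can allow the former and require the latter.

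Our construction uses hidden coordinates in the manner of Carmon et al. (2020). As in Xia and Yuan, each coordinate is exposed only near a center that must first be located.

**Restricted algorithms.** Drori and Shamir (2020) prove lower bounds for SGD-type updates. A quadratic with stiff and flat directions has been used against constant-step ZO-SGD (arXiv:2612.24408). Our bounds allow arbitrary adaptive steps and example reuse. Memory–query trade-offs for nonsmooth optimization (Marsden et al., 2022; Menart et al., 2026) concern superlinear memory and do not separate one vector from two.

## 3 Scalar-state zeroth-order optimization

We minimize $F=N^{-1}\sum_{i=1}^N f_i$ over $\mathbb R^d$, with coordinates centered at the initial model.

### 3.1 Scalar-state updates

**Algorithm 1: A scalar-state method with $S$ directions**

Start at $x_0=0$ with no live directions. For $t=1,2,\ldots$:

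1. Permanently discard any subset of the live directions.
2. Optionally draw one fresh direction from $\mathcal N(0,I_d)$, keeping at most $S\ge1$ live.
3. Form $x_t$ by adding any linear combination of live directions to $x_{t-1}$.
4. Choose an example $i_t$ and observe $f_{i_t}(x_t)$ exactly.

Every choice may be any measurable function of private randomness, all previous losses, and all inner products seen between simultaneously live directions. The output is one of the $x_t$. Scalar memory, computation, and perturbation size are unrestricted.

**Methods covered.** MeZO and SAZO have $S=1$. The class also contains stratified and coreset sampling from observed losses, line searches, multi-direction estimators, and momentum over a window of $S$ seeds. It contains Newton or SVRG steps within a random $S$-dimensional subspace as well.

**Scope.** The restriction is structural and does not count bits. A method cannot read the coordinates of the iterate or of a direction. Structured perturbations, weight decay, cycling through a full basis, and replaying the entire seed history fall outside the class.

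### 3.2 Why scalar information is insufficient

Suppose $\nabla f_i=\nabla F+b_i$, where the offsets $b_i$ average to zero, are nearly orthogonal, and have norm about $\sigma$. A fresh direction $z$ reveals $\langle z,\nabla F\rangle+\langle z,b_i\rangle$. Past scalars may determine the whole Gram matrix of the offsets, yet they say almost nothing about $\langle z,b_i\rangle$ for the new $z$.

When $\|\nabla F\|\asymp\epsilon$, a useful measurement therefore costs about $\min\{N,1+\sigma^2/\epsilon^2\}$ queries. Halving the distance to a target takes about $d$ such measurements. Our instance forces the method to approach about $L\Delta/\epsilon^2$ targets in order. Appendix A makes this argument rigorous.

### 3.3 Complexity analysis

Fix a positive probability vector $p$, which describes the importance of the examples, and put $\tilde f_i=f_i/(Np_i)$.

**Assumption 1.** Each $\tilde f_i$ is $L$-smooth, $F(0)-\inf F\le\Delta$, and $\sum_i p_i\|\nabla\tilde f_i(x)-\nabla F(x)\|^2\le\sigma^2$ for all $x$.

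Uniform $p$ gives the standard class of individually smooth finite sums with bounded variance. Define

$$
K=\frac{L\Delta}{\epsilon^2},\qquad
B=\min\Big\{N,\,1+\frac{\sigma^2}{\epsilon^2}\Big\},\qquad
B_p=\min\Big\{\frac1{\max_i p_i},\,1+\frac{\sigma^2}{\epsilon^2}\Big\}.
$$

Throughout, $c$ and $C$ denote positive universal constants.

**Theorem 1 (Nonconvex complexity).** Suppose $K\ge C$ and $d\ge CS(B+K)^3\log^2(B+K)$. There is an instance satisfying Assumption 1 on which every scalar-state method with $S$ directions has, with probability at least $0.9$,

$$
\|\nabla F(x_t)\|>\epsilon\qquad\text{for all }t\le c\,dKB_p .
$$

Conversely, on every instance, MeZO with a minibatch drawn from $p$ or with the full batch outputs an $\epsilon$-stationary point with probability at least $2/3$ in $O(dKB)$ queries.

The bounds match for uniform $p$, and whenever $\max_i p_i=O(\epsilon^2/\sigma^2)$. With the other parameters fixed, beating them requires $S=\Omega(d)$.

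The leading term in the SAZO analysis bounds the mean squared gradient by $\sqrt{2L\Delta\mathcal D_T/T}$. Here $\mathcal D_T$ is the trajectory average of $(d+2)(N^{-1}\sum_i\|\nabla f_i\|)^2$, a quantity that Assumption 1 bounds by $(d+2)(\|\nabla F\|^2+\sigma^2)$. That term corresponds to $dK(1+\sigma^2/\epsilon^2)$ queries. Theorem 1 shows that this order is optimal when $\max_i p_i=O(\epsilon^2/\sigma^2)$, whatever trajectory a competing method follows.

The hard losses have Lipschitz Hessians, as Wan et al. assume, although the Lipschitz constant depends on $\epsilon$.

**Theorem 2 (Strongly convex complexity).** Suppose $\kappa\ge1$, $\epsilon\le e^{-3}\Delta$, and $d\ge CS(N\kappa)^3\log^2(N\kappa\log(\Delta/\epsilon))$. There are $N$ quadratics with $F(0)-\min F=\Delta$ and a common Hessian with eigenvalues $L$ and $L/\kappa$, on which every scalar-state method with $S$ directions has, with probability at least $0.9$,

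$$
F(x_t)-\min F>\epsilon\qquad\text{for all }t\le c\,dN\kappa\log(\Delta/\epsilon).
$$

Full-batch MeZO attains this order for all $L$-smooth, $(L/\kappa)$-strongly convex losses.

As is usual for this class, Theorem 2 assumes no variance bound. The next result recovers the known variance-reduced rate with a minimal change to Algorithm 1.

**Proposition 1 (One extra vector).** Give a method with $S=1$ a vector $v$. Let it add multiples of the live direction $z$ to $v$, add multiples of $v$ to $x$, and compute $\langle z,v\rangle$. Under Assumption 1 with $K\ge2$, it can output an $\epsilon$-stationary point with probability at least $2/3$ in $O(dK\sqrt B+dB\log K)$ expected queries.

**Table 1.** Query complexity for uniform $p$, under the dimension conditions above. The last entry is Katyusha (Allen-Zhu, 2018) with coordinate differences.

| Optimizer state | Nonconvex | Strongly convex |
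|---|---|---|
| Unlimited scalars, $S$ directions | $\Theta(dKB)$ | $\Theta(dN\kappa\log\frac\Delta\epsilon)$ |
| $O(1)$ extra vectors | $O(dK\sqrt B+dB\log K)$ | $O(d(N+\sqrt{N\kappa})\log\frac\Delta\epsilon)$ |

## 4 Conclusion

We have determined the high-dimensional query complexity of scalar-state ZO optimization for nonconvex and strongly convex finite sums. Learning sample importance can lower the variance parameter, but further scalar statistics cannot improve the worst-case rate. Faster methods must store more, use operations outside Algorithm 1, or exploit structure such as low effective rank. The exact trade-off between our threshold on $S$ and $S=d$ remains open.

## AI use statement

This manuscript, including its proofs, was written by a generative AI model. It reports no experiments.

## Appendix A. Proofs of the main results

Rescale directions to have law $\mathcal N(0,I_d/d)$. Draw one direction $z_t$ for each step in advance, and give it coefficient zero if the method declines it.

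We use two standard tail bounds. For $k\ge n$, the singular values of a $k\times n$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt k$, except with probability $2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35). A coordinate of a uniform unit vector in $\mathbb R^k$ exceeds $t$ in absolute value with probability at most $2e^{-kt^2/2}$.

### A.1 Adaptive Gaussian measurements

The following lemma applies even when some combination of measurements cancels the noise exactly, as a full batch does.

**Lemma 1.** Let $e_j\in\mathbb R^d$ be orthonormal and let $\|g_j-e_j\|\le\tau$. Let $\|\psi\|\le1$, and let $\psi_0$ be any vector with $\psi-\psi_0$ orthogonal to every $g_j$. Put

$$
\tau_\psi=\tau\|\psi_0\|+\max_j|\langle\psi_0,e_j\rangle|.
$$

Let $\Xi$ be a $d\times n$ standard Gaussian matrix. A procedure adaptively observes at most $3n$ numbers of the form $g_j^\top\Xi\beta$ and then outputs $\alpha\in\mathbb R^n$. Except with probability $e^{-\omega}$,

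$$
(\psi^\top\Xi\alpha)^2\le\|\alpha\|^2(6n\tau_\psi^2+2+4\omega).
$$

*Proof.* Use the Frobenius inner product on matrices. Let $\Pi$ project onto the span of the measured matrices $g_j\beta^\top$.

For each $j$, take an orthonormal basis of the span of the vectors $\beta$ used with $j$. List the resulting pairs as $(j_t,v_t)$ for $t\le r\le3n$. The matrices $e_{j_t}v_t^\top$ are orthonormal, and each lies within $\tau$ of the range of $\Pi$. Let $\Pi'$ project onto their span. Since $\operatorname{rank}\Pi\le r$,

$$
\|\Pi(I-\Pi')\|_{\rm HS}^2=\operatorname{rank}\Pi-\operatorname{tr}\Pi\Pi'
\le r-\operatorname{tr}\Pi\Pi'\le r\tau^2 .
$$

Write $M_\psi$ for the map $v\mapsto\psi v^\top$. Then $\Pi M_\psi=\Pi M_{\psi_0}$, so

$$
\|\Pi M_\psi\|_{\rm HS}\le\|\Pi(I-\Pi')\|_{\rm HS}\|\psi_0\|+\|\Pi'M_{\psi_0}\|_{\rm HS}\le\sqrt{3n}\,\tau_\psi .
$$

Append $\psi\alpha^\top$ as a final measurement. Apply Gram–Schmidt to all measurements in chronological order, omitting dependent ones, to obtain $W_1,W_2,\ldots$. Each $W_t$ is determined by earlier observations, and $\xi_t=\langle\Xi,W_t\rangle$ is conditionally standard normal.

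Put $w_t=W_t^\top\psi$, $\theta=\sum_t\xi_tw_t$, and $\Omega=\sum_tw_tw_t^\top$. Then

$$
\psi^\top\Xi\alpha=\langle\theta,\alpha\rangle,\qquad\Omega\preceq I,\qquad\operatorname{tr}\Omega\le3n\tau_\psi^2+1 .
$$

We finish with the method of mixtures (see Abbasi-Yadkori et al., 2011). For fixed $y$, the variable $\exp(\langle y,\theta\rangle-y^\top\Omega y/2)$ has mean one. Averaging over $y\sim\mathcal N(0,I_n)$ gives

$$
1=\mathbb E\Big[\det(I+\Omega)^{-1/2}e^{\theta^\top(I+\Omega)^{-1}\theta/2}\Big]\ge\mathbb E\,e^{\|\theta\|^2/4-\operatorname{tr}\Omega/2}.
$$

Markov's inequality completes the proof. ∎

### A.2 Progress within one epoch

Fix a center $x^\circ$ and an orthogonal decomposition $\mathbb R^d=E_0\oplus E_1\oplus\cdots$, with projectors $P_b$. There are at most three blocks with $b\ge1$, each of dimension at least $d/4$. Below, $b$ ranges over these blocks.

For positive integers $\nu$ and $\ell$, put $n=\nu\ell S$ and $\delta=\ell S/d$. Divide a horizon $T$ into epochs of $n$ steps. For a large universal $C_1$, assume

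$$
d\ge C_1\nu^3\ell^2S,\qquad \ell\ge\log\big(e\max\{\nu\ell,T/n\}\big).\tag{1}
$$

Let $V_t$ be the span of the live directions after step $t$, and let $P_b'$ project onto the orthogonal complement of $P_bV_t$ in $E_b$. Define

$$
r_b(t)=P_b'(x_t-x^\circ),\qquad\rho_b(t)=\|r_b(t)\|\le\|P_b(x_t-x^\circ)\|.
$$

**Regularity of the directions.** Fix a list of unit vectors, each lying in a block. Let $Z_J$ have columns $z_t$ for $t\in J$. Call the directions *regular* if, for every $J\subset[T]$ with $|J|\le2n$, every block, and every listed $e$,

$$
Z_J^\top P_bZ_J\succeq I/8,\qquad\|Z_J^\top e\|\le\zeta:=C\sqrt{n\ell/d}.\tag{2}
$$

There are at most $e^{2n\ell}$ such sets. By the tail bound, regularity fails with probability at most $Ce^{-\ell}$ times the length of the list. Condition (1) gives $\zeta\le1/\nu$. For a listed $e\in E_b$, (2) gives $\|e-P_b'e\|\le\sqrt8\,\zeta$ at all times.

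**Notation for an epoch.** Condition on the whole past at the starting time $t_0$. The symbols $V,P_b',r_b,\rho_b$ refer to that time, and a superscript $+$ refers to the end of the epoch. Let $Z$ contain the epoch's $n$ directions. Every point in the epoch has the form

$$
x_t=x_{t_0}+v_t+Z\alpha_t,\qquad v_t\in V .
$$

Let $J^+$ index the new directions still live at the end. Let $\alpha$ be the final coefficient vector with its entries in $J^+$ set to zero.

Put $\Sigma_b=Z^\top P_b'Z$ and $d_b=\operatorname{rank}P_b'\ge d/5$. Except with probability $Ce^{-n}$,

$$
\|(d/d_b)\Sigma_b-I\|\le C\sqrt{n/d},\qquad\text{and hence}\qquad\Sigma_b\succeq I/8.\tag{3}
$$

**Lemma 2.** Except with probability $Ce^{-\ell}$, every block satisfies

$$
\|Z^\top r_b\|\le C\sqrt{\nu\delta}\,\rho_b,\qquad\rho_b(t)\ge0.9\rho_b\ \text{ throughout the epoch},\tag{4}
$$

$$
(\rho_b^+)^2\ge(1-C\delta)\rho_b^2+2\langle r_b,Z\alpha\rangle+\|\alpha\|^2/8.\tag{5}
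$$

*Proof.* The entries of $Z^\top r_b$ are independent $\mathcal N(0,\rho_b^2/d)$ variables. This gives the first inequality in (4). A union bound over at most $(en/S)^S\le e^{\ell S}$ sets also gives $\|Z_{J^+}^\top r_b\|^2\le C\delta\rho_b^2$.

Since $V_t\subset V+\operatorname{span}Z$, (3) implies

$$
\rho_b(t)^2\ge\min_\beta\|r_b+P_b'Z\beta\|^2\ge\rho_b^2-8\|Z^\top r_b\|^2 ,
$$

which proves (4).

At the end of the epoch, $\rho_b^+$ is at least the minimum of $\|r_b+P_b'Z(\alpha+\beta)\|$ over $\beta$ supported on $J^+$. The supports of $\alpha$ and $\beta$ are disjoint. Expanding the square, using (3), and minimizing over $\beta$ gives

$$
(\rho_b^+)^2\ge\rho_b^2+2\langle r_b,Z\alpha\rangle+\|\alpha\|^2/8-8\|Z_{J^+}^\top r_b\|^2 .\qquad∎
$$

Call a function a *block quadratic* if it has the form

$$
\varphi_0(P_0x)+\tfrac12\sum_b\lambda_b\|P_bx\|^2+\langle w,x\rangle ,
$$

where $\varphi_0$ is any continuous function. Its *hidden slope* is $\sum_bP_b'(\lambda_bx_{t_0}+w)$. This vector lies in $\mathcal H=\bigoplus_b\operatorname{range}P_b'$.

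**Lemma 3.** Suppose that each loss is a fixed function of at most three block quadratics, taken from a list of at most $3\nu$. Suppose their hidden slopes are positive multiples of vectors $g_j$ as in Lemma 1. Let $\psi\in\mathcal H$ and $\psi_0$ be as in Lemma 1 and determined by the past. Except with probability $Ce^{-\ell}$,

$$
|\langle\psi,Z\alpha\rangle|\le C\|\alpha\|\sqrt{\delta(1+\nu\tau_\psi^2)}.\tag{6}
$$

*Proof.* Condition also on the private randomness, on $P_{\mathcal H^\perp}Z$, and on matrices $\Sigma_b$ satisfying (3). These data determine all inner products between live directions. They also determine each block quadratic at $x_{t_0}+v_t+Z\alpha_t$, apart from the inner product of its hidden slope with $Z\alpha_t$. The epoch can therefore be simulated from at most $3n$ adaptive measurements $g_j^\top Z\alpha_t$.

Under this conditioning, $P_b'Z=O_b\Sigma_b^{1/2}$, where the $O_b$ are independent uniform $d_b\times n$ orthonormal frames. The $E_b$-components of $\psi$ and the $g_j$ span a space of dimension $q\le4\nu$. Only the corresponding $q\times n$ submatrix $X$ of $O_b$ matters.

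Put $d_b'=d_b-n-q-1$. On $XX^\top\preceq I$, the density of $X$ is (Eaton, 1989, Chapter 7)

$$
\pi^{-qn/2}\prod_{i=1}^q\frac{\Gamma((d_b-i+1)/2)}{\Gamma((d_b-n-i+1)/2)}\,\det(I-XX^\top)^{d_b'/2}
\le\Big(\frac{d_b}{2\pi}\Big)^{qn/2}e^{-d_b'\|X\|_F^2/2}.
$$

The right side is $(d_b/d_b')^{qn/2}$ times the density of independent $\mathcal N(0,1/d_b')$ entries. By (1), the product of these factors over the blocks is at most $\exp(C\nu n^2/d)\le e^{\ell S}$. It thus suffices to prove (6) for Gaussian $X$, with failure probability $Ce^{-2\ell S}$.

In that case the relevant rows of $Z$ are independent Gaussians with covariances $\Sigma_b/d_b'$. By (3), these lie between $(1-\eta)I/d$ and $(1+\eta)I/d$, where $\eta=C\sqrt{n/d}\le1/(2\nu)$. Write these rows as

$$
\sqrt{(1-\eta)/d}\;\Xi+\Xi',
$$

where $\Xi$ is standard Gaussian and $\Xi'$ is an independent Gaussian with covariance at most $2\eta I/d$. Except with probability $2e^{-2n}$, we have $\|\Xi'^\top\psi\|^2\le C\eta n/d\le C\delta$. Condition on $\Xi'$ and apply Lemma 1 with $\omega=2\ell S$. ∎

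### A.3 The nonconvex instance

Fix positive integers $\bar K$ and $m\le1/\max_ip_i$. Partition the examples greedily, closing a group when its $p$-mass reaches $1/m$. This gives at most $m$ groups, with masses $\pi_j\le2/m$. We set $\tilde f_i=h_j$ for every $i$ in group $j$, so that $F=\sum_j\pi_jh_j$.

**Geometry.** Split $\mathbb R^d=E\oplus E'$ as evenly as possible, and put $H=P_E+m^{-1/2}P_{E'}$. Choose orthonormal $u_1,\ldots,u_{\bar K}\in E$. Let $U$ be the matrix with these columns, and write $y_k=\langle u_k,x\rangle$.

Choose jointly orthonormal $e_j,e_j',e_j''\in E'$. The averages $\bar e=\sum_j\pi_je_j$ and $\bar e'=\sum_j\pi_je_j'$ have norm at most $\sqrt{2/m}$. For a small universal $\gamma$ and a large universal $C_0$, set

$$
a=\frac{\gamma}{20\sqrt{\bar K}},\qquad R=C_0\sqrt{m(m+\bar K)}.
$$

**Scalar functions.** Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1]$ and zero on $[2,\infty)$. Let $\phi(0)=0$, and let $\phi'$ be the convolution of $\min\{1,2t_+\}$ with a smooth probability density supported on $[a,3a]$. Then $\phi=0$ on $(-\infty,a]$, $\phi'=1$ on $[2/3,\infty)$, and

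$$
0\le\phi'\le1,\qquad0\le\phi''\le2,\qquad|\phi'(t)-\min\{1,2t_+\}|\le6a .
$$

**Checkpoints.** For $s\in\{0,1\}^{\bar K}$, let $\operatorname{lev}(s)$ be the position of its last one, with $\operatorname{lev}(0)=0$. Define

$$
\mathcal C_k=\{x:\|H(x-Us)\|\le0.02\text{ for some }s\text{ of level }k\},
$$

$$
\Lambda(x)=\sum_{k=1}^{\bar K}\phi(y_k)+\gamma\sum_{\operatorname{lev}(s)<\bar K}\chi\big(100\|H(x-Us)\|\big)\,y_{\operatorname{lev}(s)+1}.\tag{7}
$$

The second sum exposes $u_{k+1}$ only inside $\mathcal C_k$.

**Losses.** Put

$$
A_j=\tfrac12x^\top Hx+\sqrt m\langle e_j-\bar e,x\rangle,\qquad
A_j'=\sqrt m\langle e_j'-\bar e',x\rangle-\Lambda(x),\qquad
A_j''=\tfrac12\|x+me_j''\|^2,
$$

$$
h_j=A_j+\chi_jA_j',\qquad\chi_j=\chi\big(\sqrt{2A_j''}/R\big).
$$

The cutoff stops distant queries from exposing later coordinates. Each of the three pieces has its own offset, because exact queries may separate the pieces.

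**Lemma 4.** Each $h_j$ is $C$-smooth with a Lipschitz Hessian, and $\|\nabla h_j-\nabla h_l\|\le C\sqrt m$. Moreover, $F(0)-\inf F\le2\bar K$, and $\|\nabla F\|\ge\gamma/2$ outside $\mathcal C_{\bar K}$.

*Proof.* The terms of the second sum in (7) have disjoint supports, and the linear factor has absolute value at most $0.02$ on each. That sum and its first two derivatives are therefore bounded by $C\gamma$. Hence $\Lambda(0)=0$, $\|\nabla\Lambda\|\le2\sqrt{\bar K}$, and $\|\nabla^2\Lambda\|\le3$.

The functions $\chi_j$ vanish for $\|x\|\ge3R$. Their first two derivatives are bounded by $C/R$ and $C/R^2$, and they are translates of one another by at most $2m$. The product rule gives, with constants independent of $C_0$,

$$
\|\nabla(\chi_jA_j')\|\le C\sqrt{m+\bar K},\qquad\|\nabla^2(\chi_jA_j')\|\le C,
$$

$$
\|\nabla((\chi_j-\chi_l)\Lambda)\|\le Cm\sqrt{\bar K}/R\le C\sqrt m .
$$

The linear terms, with or without the cutoff, have gradients of norm at most $C\sqrt m$. Each $h_j$ is a quadratic plus a smooth compactly supported function. This proves the first sentence.

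Suppose $\|x\|\ge R/2$. For large $C_0$,

$$
\|\nabla F(x)\|\ge\frac{R}{2\sqrt m}-C\sqrt{m+\bar K}\ge1,\qquad
F(x)\ge\frac{\|x\|^2}{2\sqrt m}-C\sqrt{m+\bar K}\,\|x\|\ge0 .
$$

Now suppose $\|x\|<R/2$. Every $\chi_j$ equals one, so $F=\frac12x^\top Hx-\Lambda\ge-\bar K/2-1$. Since $F(0)=0$, the gap bound follows.

Let $\varrho=\min_s\|H(x-Us)\|$. The identity $|t-\min\{1,2t_+\}|=\operatorname{dist}(t,\{0,1\})$ gives

$$
\|\nabla F(x)\|\ge\varrho-6a\sqrt{\bar K}-C\gamma .
$$

For small $\gamma$, this is at least $\gamma/2$ when $\varrho\ge0.01$. If $\varrho<0.01$ and $x\notin\mathcal C_{\bar K}$, take the minimizing $s$ and put $k=\operatorname{lev}(s)+1$. Then $|y_k|<0.01$, and

$$
\langle\nabla F(x),u_k\rangle=y_k-\phi'(y_k)-\gamma\le6a-\gamma\le-\gamma/2.\qquad∎
$$

### A.4 The lower bound in Theorem 1

**Parameters.** Take

$$
\bar K=\lfloor cK\rfloor,\qquad m=\max\big\{1,\lfloor\min\{c\sigma^2/\epsilon^2,\,1/\max_ip_i\}\rfloor\big\}.
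$$

Rescale arguments and values so that the smoothness bound in Lemma 4 becomes $L$ and gradients are multiplied by $4\epsilon/\gamma$. The gap becomes at most $C\bar K\epsilon^2/L\le\Delta$. The variance is zero if $m=1$, and otherwise at most $Cm\epsilon^2\le\sigma^2$. It remains to show, in the unscaled instance, that reaching $\mathcal C_{\bar K}$ takes $\Omega(dm\bar K)$ steps.

Set $\nu=m$, $\ell=\lceil C_2\log(m+\bar K)\rceil$, and $Q=C_1(m+\bar K)^3\ell^2$. Choose $C_1$ large and then $C_2$ large. The hypothesis gives $d\ge QS$. Enlarging $S$ only helps the method, so take $S=\lfloor d/Q\rfloor$.

Let $T$ be $dm\bar K$ rounded up to a multiple of $n$. Then $T/n\le3Q\bar K$, so (1) holds. Also $\zeta R\le CC_0/\sqrt{C_1}$ is as small as we wish.

Let the *$k$-th instance* retain only the terms of (7) with index at most $k$ in the first sum and level below $k$ in the second. Run the method on all these instances with the same randomness. The $\bar K$-th instance is the original.

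**Step 1: Each checkpoint costs $\Omega(dm)$ queries.** Consider the $k$-th run. Apply Appendix A.2 with $E_0=\operatorname{span}(u_1,\ldots,u_{k-1})$, $E_1=E\cap E_0^\perp$, $E_2=E'$, and $x^\circ=u_k$. List $u_k$ and all $e_j,e_j',e_j''$ in (2). Put

$$
D^2=\rho_1^2+\rho_2^2/m .
$$

Whenever the run is in $\mathcal C_k$, we have $D\le0.02$.

Consider an epoch that starts with $0<D\le0.1$. At any time in it, including its start, $P_1(x_t-u_k)=r_1+P_1Z_J\beta$ for some $\beta$ and some $|J|\le2n$. If $\|x_t\|\le3R$, regularity gives $\|\beta\|\le\sqrt8(3R+2)$, and therefore

$$
|y_k(x_t)-1|\le0.1+\zeta\|\beta\|\le1/3.\tag{8}
$$

This argument also applies when $D=0$.

At such points all retained checkpoint terms vanish and $\phi(y_k)$ is affine. At all other points the cutoffs vanish. We may thus replace $\Lambda$ by $\sum_{l<k}\phi(y_l)+y_k+\text{const}$ during this epoch without changing the run on the regularity event. After this replacement, $A_j,A_j',A_j''$ are block quadratics.

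Their hidden slopes, divided by $\sqrt m$, $\sqrt m$, and $m$ respectively, are

$$
P_2'(e_j-\bar e)+\frac{P_1'x_{t_0}}{\sqrt m}+\frac{r_2}m,\qquad
P_2'(e_j'-\bar e')-\frac{P_1'u_k}{\sqrt m},\qquad
P_2'e_j''+\frac{P_1'x_{t_0}+r_2}m .
$$

We have $\|P_1'x_{t_0}\|\le2$ and $\rho_2\le\sqrt m$. These vectors are therefore within $C/\sqrt m$ of $e_j$, $e_j'$, and $e_j''$.

Take $\psi=\psi_0=(r_1+r_2/m)/D$. Its norm is at most one, and its $E'$-component has norm at most $m^{-1/2}$. Thus $\nu\tau_\psi^2\le C$. Equations (5) and (6) give

$$
(D^+)^2\ge(1-C\delta)D^2-CD\|\alpha\|\sqrt\delta+\|\alpha\|^2/8\ge(1-C\delta)D^2.\tag{9}
$$

Over all runs and epochs, the total failure probability of these estimates and of regularity is at most $CQ\bar K^2e^{-\ell}\le0.05$.

Suppose the run is in $\mathcal C_{k-1}$ at time $t'$ and in $\mathcal C_k$ at a later time $t''\le T$. Points of $\mathcal C_{k-1}$ have norm below $3R$ and satisfy $|y_k|\le0.02$. By (8), the last epoch boundary at or before $t'$ has $D>0.1$.

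Let $t^*$ be the last boundary at or before $t''$ with $D>0.1$. Then $t^*+n>t'$, and (4) gives $D\ge0.09$ from $t^*$ through $t^*+n$. By (4) again, the last boundary at or before $t''$ has $D\le0.03$. Inequality (9) applies to every epoch between $t^*+n$ and that boundary, so there are at least $c/\delta$ of them. Hence

$$
t''-t'\ge cn/\delta=c\,dm.\tag{10}
$$

**Step 2: Checkpoints are visited in order.** The $k$-th instance is invariant under orthogonal maps of $E\cap\{u_1,\ldots,u_k\}^\perp$. Applying such a map to every direction preserves all observations and applies the same map to every iterate. The component of $x_t$ in this subspace is therefore spherically symmetric.

By a union bound, for every $k$ and every $t\le T$, the $k$-th run satisfies

$$
\|x_t\|>3R\qquad\text{or}\qquad|y_l(x_t)|\le a\ \text{ for all }l>k,\tag{11}
$$

except with probability $2T\bar K^2e^{-cda^2/R^2}$. This is at most $Cdm\bar K^3e^{-\ell d/Q}\le0.05$, because $d\ge Q$.

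Let $T_k$ be the first time the original run enters $\mathcal C_k$, so that $T_0=0$. The original and $k$-th instances agree at every point outside $\mathcal C_k$ that satisfies (11). By induction on time, the two runs have the same points through time $\min\{T_k,T\}$. By (11), none of these points lies in $\mathcal C_{k+1}$.

Consequently, if $T_{\bar K}\le T$, then $T_0<T_1<\cdots<T_{\bar K}$. The $k$-th run is in $\mathcal C_{k-1}$ at time $T_{k-1}$ and in $\mathcal C_k$ at time $T_k$. Summing (10) gives $T_{\bar K}\ge c\,dm\bar K\ge c'dKB_p$. ∎

### A.5 The lower bound in Theorem 2

**Instance.** Rescale so that $L=\Delta=1$. Take $E_0=\{0\}$ and three blocks of nearly equal dimension. Choose $x^\circ\in E_2$ with $\|x^\circ\|^2=2\kappa$, and orthonormal $e_1,\ldots,e_N\in E_3$ with mean $\bar e$. List the $e_i$ in (2). Define

$$
f_i(x)=\tfrac12(x-x^\circ)^\top\Big(P_1+\frac{P_2+P_3}\kappa\Big)(x-x^\circ)+N\kappa\langle e_i-\bar e,x\rangle .
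$$

These are block quadratics, with $\min F=0$ and $F(0)=1$.

**Parameters.** Set $\nu=\lceil N\kappa\rceil$, $\ell=\lceil C_2\log(\nu\log(1/\epsilon))\rceil$, and $Q=C_1\nu^3\ell^2$. As before, enlarge $S$ to $\lfloor d/Q\rfloor$. Round $d\nu\log(1/\epsilon)$ up to a multiple $T$ of $n$. Then $T/n\le3Q\log(1/\epsilon)$, so (1) holds. Regularity and all applications of Lemmas 2 and 3 below hold together with probability at least $0.9$.

**Potential.** Define

$$
M^2=\rho_2^2+\frac{\rho_1^2+\rho_3^2}{N\kappa},\qquad G^2=\rho_1^2+\frac{M^2}{\kappa^2},\qquad\Phi=\log M^2+\frac1\kappa\log G^2 .
$$

Initially $M^2=2\kappa$ and $G^2=2/\kappa$. Call the initial potential $\Phi_0$. Its second term charges long steps for the error they create in the stiff block $E_1$.

If an epoch starts with $M>2\sqrt\kappa$, then (4) gives $(M^+)^2\ge2\kappa$, and hence $\Phi^+\ge\Phi_0$.

Otherwise every $\rho_b$ is at most $2\kappa\sqrt N$. The normalized hidden slopes

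$$
g_i=P_3'(e_i-\bar e)+\frac{r_1+(r_2+r_3)/\kappa}{N\kappa}
$$

are then within $C/\sqrt N$ of $e_i$. We apply Lemma 3 twice, omitting an application if its residual is zero. First, $\psi=\psi_0=r_1/\rho_1$ gives

$$
|\langle r_1,Z\alpha\rangle|\le C\rho_1\|\alpha\|\sqrt{\kappa\delta}.\tag{12}
$$

Next take $\psi=r_2/\rho_2$, and let $\psi_0$ be its projection onto the line through $r_1+r_2/\kappa$. Then $\psi-\psi_0$ is orthogonal to every $g_i$, and $\psi_0$ is orthogonal to every $e_i$. Moreover,

$$
\rho_2\|\psi_0\|=\frac{\rho_2^2/\kappa}{\sqrt{\rho_1^2+\rho_2^2/\kappa^2}}\le\frac{M^2}{\kappa G},
$$

because the middle expression increases with $\rho_2$. Therefore

$$
|\langle r_2,Z\alpha\rangle|\le C\sqrt\delta\,\|\alpha\|\Big(M+\frac{M^2}{\sqrt\kappa\,G}\Big).
$$

For $b=1,3$, (4) gives $|\langle r_b,Z\alpha\rangle|/(N\kappa)\le C\sqrt\delta\,M\|\alpha\|$. Substituting in (5) and absorbing the term linear in $M$ yields

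$$
(M^+)^2\ge(1-C\delta)M^2-C\sqrt{\delta/\kappa}\,\frac{M^2\|\alpha\|}G+\frac{\|\alpha\|^2}{16}.
$$

Put $\theta=\|\alpha\|/G$. We may either drop the last term, or use $M\le\kappa G$ and minimize over $\|\alpha\|$. The two choices give

$$
\frac{(M^+)^2}{M^2}\ge1-C\min\big\{\delta+\theta\sqrt{\delta/\kappa},\ \kappa\delta\big\}.
$$

By (5) and (12), $(\rho_1^+)^2\ge(1-C\kappa\delta)\rho_1^2+\|\alpha\|^2/16$. It follows that

$$
\frac{(G^+)^2}{G^2}\ge1-C\kappa\delta+\frac{\theta^2}{16}.
$$

Condition (1) makes $\kappa^2\delta$ small. If $\theta\le1$, taking logarithms gives

$$
\Phi^+-\Phi\ge-C\delta-C\theta\sqrt{\delta/\kappa}+\frac{\theta^2}{32\kappa}\ge-C\delta .
$$

If $\theta>1$, it gives $\Phi^+-\Phi\ge-C\kappa\delta+1/(32\kappa)\ge0$.

**Conclusion.** In all cases $\Phi^+\ge\min\{\Phi_0,\Phi-C\delta\}$. By (4), the potential falls by less than one inside an epoch. Since $\delta/n=1/(\nu d)$,

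$$
\Phi(t)\ge\Phi_0-\frac{Ct}{\nu d}-1\qquad\text{for all }t\le T.
$$

If $F(x_t)\le\epsilon$, then $M^2\le2\kappa\epsilon$ and $G^2\le4$, so $\Phi(t)\le\Phi_0-\log(1/\epsilon)+1$. Because $\log(1/\epsilon)\ge3$, this forces $t\ge c\,dN\kappa\log(1/\epsilon)$. ∎

## Appendix B. Upper bounds and finite-difference error

Here $z\sim\mathcal N(0,I_d)$, so $\mathbb E\|zz^\top g\|^2=(d+2)\|g\|^2$. We first use exact directional derivatives.

Let $\hat g(x)$ average $b$ gradients $\nabla\tilde f_i(x)$ with indices drawn from $p$, or be the full gradient when that is cheaper, with $b=N$. With $b=O(B)$, its variance $\sigma_b^2$ is at most any prescribed constant multiple of $\epsilon^2$.

**Upper bounds in Theorems 1 and 2.** These follow the standard analyses (Ghadimi and Lan, 2013; Nesterov and Spokoiny, 2017). Update $x^+=x-\eta zz^\top\hat g(x)$ with $\eta=1/(L(d+2))$. Smoothness gives

$$
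\mathbb E[F(x^+)\mid x]\le F(x)-\frac\eta2\|\nabla F(x)\|^2+\frac\eta2\sigma_b^2 .
$$

Stop at a uniformly chosen time among $T'$ updates. The expected squared gradient is at most $2L\Delta(d+2)/T'+\sigma_b^2$. Taking $T'=O(dK)$ and applying Markov's inequality proves the upper bound in Theorem 1.

Under strong convexity, the full-batch update contracts the expected gap by $1-1/(\kappa(d+2))$. This proves the upper bound in Theorem 2.

**Proof of Proposition 1.** We combine the recursive estimator of Fang et al. (2018) with the sketched correction of Hanzely et al. (2018). Draw $i\sim p$. Independently, let $\xi=b$ with probability $1/b$ and $\xi=0$ otherwise. With $\beta=1/(4b(d+2))$, update

$$
x^+=x-\eta v,\qquad
v^+=v+zz^\top\big[\nabla\tilde f_i(x^+)-\nabla\tilde f_i(x)+\beta\xi(\hat g(x)-v)\big].
$$

The measurements at $x$ are taken before moving, so no snapshot is needed. Each update costs $O(1)$ expected queries.

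The error $v^+-\nabla F(x^+)$ has conditional mean $(1-\beta)(v-\nabla F(x))$. Writing $\mathcal E=\mathbb E\|v-\nabla F(x)\|^2$, we obtain

$$
\begin{aligned}
\mathcal E^+&\le(1-\beta)^2\mathcal E+2(d+2)\big[L^2\eta^2\mathbb E\|v\|^2+\beta^2b(\mathcal E+\sigma_b^2)\big]\\
&\le(1-\beta)\mathcal E+\tfrac\beta2\sigma_b^2+2(d+2)L^2\eta^2\mathbb E\|v\|^2 .
\end{aligned}
$$

Start from $v=0$, where $\mathcal E\le2L\Delta$. Running $O(\beta^{-1}\log K)$ updates with $\eta=0$ reduces the error to $\mathcal E_0\le\epsilon^2$. Then set $\eta=1/(4L(d+2)\sqrt b)$. Summing over $T'$ further updates gives

$$
\sum_t\mathcal E_t\le\frac{\mathcal E_0}\beta+\frac{T'\sigma_b^2}2+\frac12\sum_t\mathbb E\|v_t\|^2 .
$$

Smoothness gives

$$
F(x^+)\le F(x)-\tfrac\eta2\|\nabla F(x)\|^2-\tfrac\eta4\|v\|^2+\tfrac\eta2\|v-\nabla F(x)\|^2 .
$$

Combining the two bounds,

$$
\frac1{T'}\sum_t\mathbb E\|\nabla F(x_t)\|^2\le\frac{2\Delta}{\eta T'}+\frac{\epsilon^2}{\beta T'}+\frac{\sigma_b^2}2 .
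$$

Take $T'=O(dK\sqrt B+dB)$, stop at a uniformly chosen time, and apply Markov's inequality. ∎

**Finite differences.** A forward difference of $\tilde f_i$ with radius $\mu$ differs from its directional derivative by at most $L\mu\|z\|^2/2$. Each method above makes finitely many updates. Each update is Lipschitz in the state, with a constant depending only on $z$ and the stated parameters. As $\mu\to0$, the iterates therefore converge in probability to the ideal ones, uniformly over the problem class. Running the ideal analysis with accuracy $\epsilon/2$ and success probability $3/4$, and then choosing $\mu$ small, gives the stated guarantees.
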